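\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\hn}[1]{\Vert #1\Vert_{\cH}}

\title{On Corrupted Labelings, Optimal Error Tails, and Hereditary Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\normalsize
A member of a known class of $\pm1$ labelings of $n$ points is observed after each label is flipped with probability $q=1-p<1/2$. We look for the least $\Delta$ such that some estimator makes $t$ or more mistakes with probability at most $(4pq)^{t-\Delta}$, for every $t$. This exponent is twice that of empirical risk minimization and cannot be improved in general. We show that $\Delta$ is governed by the hereditary discrepancy of the class. For half-spaces in $\R^d$ under adversarial design, $\Delta=\Theta(n^{1/2-1/(2d)})$. For intervals, the optimal bound is $\Theta(n)(4pq)^t$, and no estimator that outputs an interval attains it.
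\end{abstract}

\section{Introduction and previous work}

In this paper, we ask how unlikely a large error can be made when a corrupted labeling is repaired. Berend, Kontorovich, Reyzin and Robinson \cite[Theorem 6]{BKRR} considered an interval of $\{1,\dots,n\}$ whose labels are flipped independently with probability $q=1-p$. They showed that the number $T$ of points misclassified by the best-fitting interval satisfies
\begin{equation}\label{eq:source}
\P(T\ge t)=O\bigl(n(4pq)^{t/2}\bigr)
\end{equation}
for fixed $p$. The factor $n$ accounts for \emph{phantoms}, which are spurious intervals created by the noise. For an arbitrary class $\cH$, a union bound gives the same estimate for empirical risk minimization (ERM), with $|\cH|$ in place of $n$.

Testing one labeling against another only rules out tails smaller than about $(4pq)^t$, since the estimate may lie halfway between the two. Can one estimate be halfway between all plausible labelings at once, and what then replaces the factor $n$?

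For intervals, we show that the exponent in \eqref{eq:source} can be doubled while keeping the factor $n$, and that this factor is then necessary. One might expect a power of $|\cH|$ to suffice in general. It does for every exponent $(1-\eps)t$, but not for the exponent $t$. For half-planes, which induce only $O(n^2)$ labelings, the optimal factor on the worst point set is $\exp(\Theta(n^{1/4}))$. The reason is that $n^{1/4}$ is the discrepancy of half-planes. For every class closed under negation, we prove that the logarithm of the optimal factor, on the worst subset of the points, equals the hereditary discrepancy up to powers of $\log n$.

In Section~\ref{sec:general}, we prove upper and lower bounds for general classes. In Section~\ref{sec:intervals}, we find the optimal bound for intervals up to a constant factor. Section~\ref{sec:learning} applies the results to learning under adversarial design, where the bounds for half-spaces match with no logarithmic loss.

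\subsection{Error tails under label noise}

Learning with random label noise goes back to Angluin and Laird \cite{AL}. Minimax rates under this and weaker noise conditions are studied in \cite{MN,ZH,HWX}, and deviation bounds for segments and change points in \cite{Brunel,VFLR}. These results are sharp at best up to a constant factor in the error, and so do not distinguish $t/2$ from $t$.

Exact exponents are classical for two hypotheses \cite{Chernoff}. They are also the subject of the minimax theory of large deviations \cite{Korostelev,PS}, which treats a given sequence of experiments on the logarithmic scale. The terms that we determine are not visible on that scale.

The closest work we know is that of Blanc \cite{Blanc}. He uses the minimax theorem to construct fractional hypotheses that halve the optimal error under several kinds of adversarial corruption. We also begin by applying the minimax theorem to fractional hypotheses. In our setting the noise is random, and the main task is to estimate the exponential moment of the value of the resulting game.

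\subsection{Discrepancy}

The discrepancy of half-spaces was determined by Alexander \cite{Alexander} and Matou\v{s}ek \cite{Matousek}. Hereditary discrepancy controls the rounding of fractional vectors \cite{LSV}, and it characterizes the error of differentially private query answering up to logarithms \cite{MuN,NTZ}. We are not aware of an earlier connection to error tails under label noise. The connection is not merely an effect of rounding, as our discrepancy lower bounds also hold for fractional estimates.

\section{Corrupted labelings}\label{sec:general}

Fix $1/2<p<1$ and $q=1-p$, and let $\cH\subseteq\{\pm1\}^n$ be nonempty. The observation $y$ is obtained from a target $c\in\cH$ by flipping each coordinate independently with probability $q$. Its law is denoted by $\P_c$. An \emph{estimator}, which may be randomized and may depend on $\cH$ and $p$, maps $y$ to some $\hat c\in\{\pm1\}^n$. Its error is the Hamming distance $T=\ell(\hat c,c)$, where
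\[
\ell(g,c)=\tfrac12\Vert g-c\Vert_1=\tfrac12(n-\ip{g,c}),\qquad g\in[-1,1]^n.
\]
The letter $C$ denotes a positive constant that may change from line to line. It depends only on $p$, and on $\alpha$ or $d$ where these appear. The same holds for implied constants.

If $\ell(c,c')=k\ge1$, then
\begin{equation}\label{eq:twopoint}
\sum_y\min\{\P_c(y),\P_{c'}(y)\}\ \ge\ \P\bigl(\mathrm{Bin}(k,q)=\lceil k/2\rceil\bigr)\ \ge\ \frac{(4pq)^{k/2}}{C\sqrt k}.
\end{equation}
For $k=2t$, every estimate is at distance at least $t$ from $c$ or from $c'$. Thus no exponent better than $t$ is possible in general, even if $t$ is known in advance. We define the \emph{overhead} $\Delta(\cH)$ to be the least $\Delta$ for which some estimator satisfies
\[
\P_c(T\ge t)\le(4pq)^{t-\Delta}\qquad\text{for all }c\in\cH\text{ and all integers }t\ge0.
\]

Write $\hn{w}=\max_{c\in\cH}|\ip{w,c}|$, and identify a vector indexed by $S\subseteq\{1,\dots,n\}$ with its extension by zeros. For real $k\ge0$, put
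\[
D(k)=\max_{|S|\le k}\ \min_{\chi\in\{\pm1\}^S}\hn{\chi}.
\]
Then $D(1)=1$, and $D(n)$ is the \emph{hereditary discrepancy} of $\cH$.

\subsection{An upper bound on the overhead}

\begin{theorem}\label{thm:upper}
For $n\ge2$, every class satisfies $\Delta(\cH)\le CD(n)\log^3n$. If $D(k)\le Ak^\alpha$ for all $k$, where $0<\alpha<1$, then $\Delta(\cH)\le CAn^\alpha$.
\end{theorem}

The proof rests on a quantity $Z(\cH)$, which is interpreted in Lemma~\ref{lem:dual} and estimated in Lemma~\ref{lem:Z}. Let
\[
\beta=\log\frac pq,\qquad \kappa=\log\frac1{4pq},\qquad K=\frac\beta\kappa .
\]
We have $\cosh(\beta/2)=e^{\kappa/2}$ and $\tanh(\beta/2)=p-q$. Since $\log\cosh x<x\tanh x$ for $x>0$,
\begin{equation}\label{eq:constants}
\kappa<\beta(p-q)<\beta,
\end{equation}
and in particular $K>1$. Also,
\begin{equation}\label{eq:lik}
\P_c(y)=2^{-n}\exp\bigl(\tfrac12(\beta\ip{c,y}-\kappa n)\bigr).
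\end{equation}
For $u\in[-1,1]^n$, define
\[
X_u=\tfrac12\bigl(\beta\ip{u,y}-\kappa\Vert u\Vert_1\bigr),\qquad m(u)=\tfrac12\bigl(n-\Vert u\Vert_1\bigr).
\]
Let $\E_0$ denote expectation over a uniform $y\in\{\pm1\}^n$. Then
\begin{equation}\label{eq:mgf}
\E_0e^{X_u}=\prod_i\cosh(\beta u_i/2)\,e^{-\kappa|u_i|/2}.
\end{equation}
By the strict convexity of $\log\cosh$, each factor is at most $1$, with equality exactly when $u_i\in\{0,\pm1\}$. We write $e^{-\theta}$ for its value at $u_i=\pm1/2$, so that $0<\theta<\kappa/4$. Finally, let
\[
Z_\eps(\cH)=\E_0\exp\max_{u\in\conv\cH}\bigl(X_u-\eps\kappa\,m(u)\bigr),\qquad Z(\cH)=Z_0(\cH).
\]
The first lemma identifies this as a weighted version of Shtarkov's sum \cite{Shtarkov}.

\begin{lemma}\label{lem:dual}
For $0\le\eps\le1$,
\[
Z_\eps(\cH)=\sum_y\ \min_{g\in[-1,1]^n}\ \max_{c\in\cH}\ \P_c(y)\,e^{(1-\eps)\kappa\,\ell(g,c)}.
\]
Consequently, a minimizer $g=g(y)$ satisfies $\E_ce^{(1-\eps)\kappa\ell(g,c)}\le Z_\eps(\cH)$ for every $c\in\cH$, and
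\begin{equation}\label{eq:Zlower}
Z(\cH)\le(n+1)\,|\cH|\,e^{\kappa\Delta(\cH)}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:lik}, the expression being maximized is $2^{-n}$ times the exponential of
\[
\tfrac12\bigl(\beta\ip{c,y}-\eps\kappa n-(1-\eps)\kappa\ip{g,c}\bigr).
\]
This is affine in each of $c$ and $g$. We may therefore replace $c$ by $u\in\conv\cH$ and exchange the minimum and the maximum. The minimum over $g$ replaces $\ip{g,u}$ by $\Vert u\Vert_1$ and gives $X_u-\eps\kappa m(u)$. This proves the identity and the first consequence. For the second, every estimator has
\[
Z(\cH)\le\sum_c\E_ce^{\kappa T}\le\sum_c\sum_{t=0}^ne^{\kappa t}\,\P_c(T\ge t).\qedhere
\]
\end{proof}

To turn $g$ into a labeling, we use the rounding argument of Lov\'asz, Spencer and Vesztergombi \cite{LSV}, keeping track of $m(g)$.

\begin{lemma}\label{lem:round}
For every $g\in[-1,1]^n$ there is $\bar g\in\{\pm1\}^n$ such that, for all $c\in\cH$,
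\[
\ell(\bar g,c)-\ell(g,c)\le\sum_{j\ge1}2^{-j}D\bigl(2^jm(g)\bigr).
\]
The right side is at most $D(n)$. If $D(k)\le Ak^\alpha$ for all $k$, it is at most $CA\,\ell(g,c)^\alpha$.
\end{lemma}

\begin{proof}
Write $g_i=s_i(1-2x_i)$ with $s_i=\pm1$ and $0\le x_i\le1/2$, so that $\sum_ix_i=m(g)$. By rounding down and passing to a limit, we may assume that all $x_i$ are multiples of $2^{-N}$.

For $j=N,\dots,1$, let $S$ be the set on which the current $x_i$ is an odd multiple of $2^{-j}$. Choose $\chi\in\{\pm1\}^S$ with $\hn\chi\le D(|S|)$ and, negating it if necessary, $\sum_is_i\chi_i\le0$. Add $2^{-j}s_i\chi_i$ to each $x_i$. The coordinates become multiples of $2^{1-j}$ in $[0,1]$, and their sum does not increase. Hence $|S|\le2^jm(g)$ at every step, and the step changes the loss by at most $2^{-j}D(2^jm(g))$. The last assertion follows from $m(g)\le\ell(g,c)$.
\end{proof}

We also need the disambiguation lemma of Alon, Hanneke, Holzman and Moran \cite{AHHM}. We include their halving argument in order to record the dependence on $n/v$. A family of partially defined labelings \emph{shatters} $S$ if every element of $\{\pm1\}^S$ is the restriction of one of its members.

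\begin{lemma}\label{lem:disamb}
Let $\cF$ be a family of partial labelings of $n$ points that shatters no set of size greater than $v$, where $v\in[1,n]$ is real. There is a family of at most $\exp\bigl(\frac32v\log^2(en/v)\bigr)$ total labelings that contains an extension of every member of $\cF$.
\end{lemma}

\begin{proof}
Let $s(\cF)\le(en/v)^v$ be the number of shattered sets, including the empty set. If $\cF_\pm$ consists of the members with label $\pm1$ at a point $i$, then $s(\cF)\ge s(\cF_+)+s(\cF_-)$. Indeed, neither subfamily shatters a set containing $i$, and if both shatter $S$ then $\cF$ shatters $S\cup\{i\}$.

To extend $f\in\cF$, scan the points while maintaining a current family, initially $\cF$. At each point predict the label whose subfamily has the larger value of $s$, preferring $+1$ in a tie. If $f$ has the opposite label there, mark the point, output the label of $f$, and pass to its subfamily. Otherwise output the prediction and keep the current family.

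Each mark at least halves $s$, so there are at most $k=v\log_2(en/v)\ge v$ marks. The marks determine the output. The number of possible sets of marks is at most $(en/k)^k$ if $k\le n$, and at most $2^n$ otherwise. Both bounds are at most $(en/v)^k$.
\end{proof}

The next lemma is the main estimate. A union bound over a net of $\conv\cH$ would be too costly. We instead slice $u$ into level sets, and charge each slice for its entropy only in proportion to its thickness.

\begin{lemma}\label{lem:Z}
For $n\ge2$ we have $\log Z(\cH)\le CD(n)\log^3n$. If $D(k)\le Ak^\alpha$ for all $k$, where $0<\alpha<1$, then $\log Z(\cH)\le CAn^\alpha$ for all $n\ge1$.
\end{lemma}

\begin{proof}
For $n=1$ we have $Z\le e^\beta$ and $A\ge1$, so assume $n\ge2$. Let $N=\lceil\log_2n\rceil$. Take $[0,2^{-N}]$ as one cell, cut each $[2^{-k-1},2^{-k}]$ with $1\le k<N$ into $\lceil\beta/\theta\rceil$ equal cells, and reflect about $1/2$. This partitions $[0,1]$ into $O(\log n)$ cells $[\tau_{j-1},\tau_j]$ of lengths $\gamma_j$. Only $O(1)$ cells have length in any range $[x,2x]$, and
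\begin{equation}\label{eq:cells}
\beta\gamma_j\le2\theta\,\tau(1-\tau)+\beta/n\qquad\text{for }\tau\in\{\tau_{j-1},\tau_j\}.
\end{equation}

Fix $j$. Associate with $u\in\conv\cH$ the partial labeling that is $+1$ where $u_i\ge\tau_j$ and $-1$ where $u_i\le\tau_{j-1}$. Suppose these labelings shatter $S$. For any $\chi\in\{\pm1\}^S$, take $u$ and $u'$ realizing $\chi$ and $-\chi$. Then $\gamma_j|S|\le\ip{\chi,u-u'}\le2\hn\chi$, and therefore
\begin{equation}\label{eq:shatter}
\gamma_j|S|\le2D(|S|).
\end{equation}
The same holds with $-u$ in place of $u$. Let $v_j\in[1,n]$ be an upper bound on the sizes of the sets satisfying \eqref{eq:shatter}.

Apply Lemma~\ref{lem:disamb} to both families, and take half the difference of the two extensions. We obtain a set $\cV_j\subseteq\{0,\pm1\}^n$ with
\[
\log|\cV_j|\le3v_j\log^2(en/v_j).
\]
For each $u\in\conv\cH$ it contains a vector $\sigma^j$ such that $\sigma^j_i\in\{0,\operatorname{sign}u_i\}$ for all $i$, with $\sigma^j_i\ne0$ if $|u_i|\ge\tau_j$ and $\sigma^j_i=0$ if $|u_i|\le\tau_{j-1}$.

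Put $\tilde u=\sum_j\gamma_j\sigma^j$. If $|u_i|$ lies in cell $j$, then $|\tilde u_i|$ is an endpoint of that cell and $|u_i-\tilde u_i|\le\gamma_j$. Since $X_u$ is $\beta$-Lipschitz in each coordinate, \eqref{eq:cells} gives
\[
X_u\le\beta+X_{\tilde u}+2\theta\sum_i|\tilde u_i|(1-|\tilde u_i|).
\]
Let $\sigma^{jk}=(\sigma^j+\sigma^k)/2$, and let $\nu(\sigma)$ count the coordinates of $\sigma$ equal to $\pm1/2$. All the $\sigma^j$ lie in one closed orthant, on which $X$ is linear. Hence
\[
X_{\tilde u}=\sum_{j,k}\gamma_j\gamma_kX_{\sigma^{jk}},\qquad
2\sum_i|\tilde u_i|(1-|\tilde u_i|)=\sum_{j,k}\gamma_j\gamma_k\,\nu(\sigma^{jk}).
\]
It follows that
\[
\max_uX_u\le\beta+\sum_{j,k}\gamma_j\gamma_kY_{jk},\qquad\text{where}\quad
Y_{jk}=\max_{\sigma\in(\cV_j+\cV_k)/2}\bigl(X_\sigma+\theta\nu(\sigma)\bigr).
\]
By \eqref{eq:mgf}, $\E_0e^{X_\sigma+\theta\nu(\sigma)}=1$ for each such $\sigma$, so $\E_0e^{Y_{jk}}\le|\cV_j||\cV_k|$. The weights $\gamma_j\gamma_k$ sum to $1$, and H\"older's inequality yields
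\begin{equation}\label{eq:holder}
\log Z(\cH)\le\beta+2\sum_j\gamma_j\log|\cV_j|\le\beta+6\sum_j\gamma_jv_j\log^2(en/v_j).
\end{equation}

The choice $v_j=\min\{n,2D(n)/\gamma_j\}$ proves the first assertion. For the second, take $v_j=\min\{n,(2A/\gamma_j)^{1/(1-\alpha)}\}$ and write $\gamma_j=2An^{\alpha-1}x_j$. The $j$th term of the last sum in \eqref{eq:holder} is $2An^\alpha$ times
\[
x_j\quad\text{if }x_j\le1,\qquad\qquad
x_j^{-\alpha/(1-\alpha)}\Bigl(1+\frac{\log x_j}{1-\alpha}\Bigr)^2\quad\text{if }x_j>1.
\]
Each dyadic range contains $O(1)$ of the $x_j$, so these factors have a bounded sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $g(y)$ from Lemma~\ref{lem:dual} with $\eps=0$, and round it by Lemma~\ref{lem:round}. Markov's inequality gives $\Delta(\cH)\le\kappa^{-1}\log Z(\cH)+D(n)$. Now apply Lemma~\ref{lem:Z}.
\end{proof}

\subsection{A lower bound on the overhead}

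Let $\Delta^*(\cH)=\max_{S\ne\emptyset}\Delta(\cH|_S)$ be the overhead on the worst subset of the points. Restriction does not increase $D$, so Theorem~\ref{thm:upper} bounds $\Delta^*$ as well. For classes closed under negation there is a converse.

\begin{theorem}\label{thm:lower}
If $\cH=-\cH$ and $n\ge2$, then
\[
\frac{D(n)}{C\log^2n}\ \le\ 1+\Delta^*(\cH)\ \le\ CD(n)\log^3n.
\]
\end{theorem}

The idea is that, when $y$ is pure noise, a good estimate must imitate the vector $Ky$ against every $c\in\cH$. As $K>1$, the difference between the two is bounded away from zero in every coordinate, and so is nearly a coloring. Put $\eta=(K-1)/(K+1)$.

\begin{lemma}\label{lem:weights}
If $\cH=-\cH$, there is $w\in\R^n$ with $\eta\le|w_i|\le1$ for all $i$ and
\[
\hn w\le\Delta(\cH)+\kappa^{-1}\log\bigl((n+1)|\cH|\bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:lik}, $\P_c(y)e^{\kappa\ell(g,c)}=2^{-n}\exp(\frac\kappa2\ip{Ky-g,c})$. Since $\cH=-\cH$, Lemma~\ref{lem:dual} gives
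\[
Z(\cH)=\E_0\exp\Bigl(\frac\kappa2\min_{g\in[-1,1]^n}\hn{Ky-g}\Bigr).
\]
Choose $y$ and $g$ with $\frac\kappa2\hn{Ky-g}\le\log Z(\cH)$. By \eqref{eq:Zlower}, the vector $w=(Ky-g)/(K+1)$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Only the first inequality remains. Let $v$ be the VC dimension of $\cH$. On a shattered set with a uniformly random target, every estimator errs at each point with probability at least $q$. On the other hand, overhead $\Delta^*$ implies $\E T\le\Delta^*+C$. Thus $v\le C(1+\Delta^*)$, and Sauer's lemma gives $|\cH|\le(n+1)^v$. Applying Lemma~\ref{lem:weights} to each restriction, we obtain for every $S$ a vector $w^S$ supported on $S$, with $\eta\le|w^S_i|\le1$ on $S$ and
\[
\hn{w^S}\le\Gamma:=C(1+\Delta^*)\log n.
\]

We now color an arbitrary set $S$ by a walk in $(-1,1)^S$ that starts at $0$. Given the current point $x$, let
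\[
S_j=\{i\in S:2^{-j}<1-|x_i|\le2^{1-j}\},\qquad w=\sum_{j\ge1}2^{-j}w^{S_j}.
\]
Then $\hn w\le\Gamma$, and the ratios $r_i=|w_i|/(1-|x_i|)$ lie in $[\eta/2,1)$. In particular $x\pm w\in(-1,1)^S$. The potential $f(x)=\sum_{i\in S}\sqrt{1-|x_i|}$ satisfies
\[
\frac{f(x+w)+f(x-w)}2\le\sum_{i\in S}\sqrt{1-|x_i|}\;\frac{\sqrt{1+r_i}+\sqrt{1-r_i}}2\le\Bigl(1-\frac{\eta^2}{32}\Bigr)f(x).
\]
Move to whichever of $x\pm w$ has the smaller potential. After $O(\log n)$ steps $f(x)\le1$, and hence $\sum_{i\in S}(1-|x_i|)\le1$. The nearest sign vector $\chi$ then has $\hn\chi\le C\Gamma\log n+1$.
\end{proof}

\subsection{Replacing $n$ by $t$}

The overhead $An^\alpha$ in Theorem~\ref{thm:upper} makes the tail bound vacuous for small $t$. We now construct one estimator whose overhead at each $t$ involves only the discrepancy bound for $t$ points.

\begin{theorem}\label{thm:local}
Suppose that $|\cH|\ge2$ and that $D(k)\le Ak^\alpha$ for all $k$, where $0<\alpha<1$. Put $L=\log|\cH|$ and $F(t)=At^\alpha+L\log(2+t/L)$. There is an estimator such that
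\[
\P_c(T\ge t)\le(4pq)^{t-CF(t)}\qquad\text{for all }c\in\cH,\ t\ge1.
\]
\end{theorem}

The proof uses Maurey's sampling argument \cite{Pisier} in the following form, with the convention $Z(\cH|_\emptyset)=1$.

\begin{lemma}\label{lem:local}
For $0<\eps\le1$ and $k=\lceil32\log(9/\eps)\rceil$,
\[
Z_\eps(\cH)\le|\cH|^{2k}\max_{U\subseteq\{1,\dots,n\}}e^{-\eps\kappa|U|/8}Z(\cH|_U).
\]
\end{lemma}

\begin{proof}
Fix $y$ and $u\in\conv\cH$. Let $v$ and $v'$ be independent, each the average of $k$ independent samples from a distribution on $\cH$ with mean $u$. Put $U=\{i:|v_i|\le1/2\}$, and let $w$ agree with $u$ on $U$ and with $v'$ elsewhere. Then $\E w=u$.

Let $\rho_i=(1-|u_i|)/2$ be the probability of the less likely sign at $i$. If $i\in U$, at least a quarter of the samples in $v$ have that sign. Thus $\P(i\in U)\le4\rho_i$ and $\E|U|\le4m(u)$. We claim also that
\[
\E|w_i|-|u_i|=\P(i\notin U)\bigl(\E|v'_i|-|u_i|\bigr)\le9\rho_ie^{-k/32}\le\eps\rho_i.
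\]
If $|u_i|\le1/4$, then $\rho_i\ge3/8$, and $\P(i\notin U)\le2e^{-k/32}$ by Hoeffding's inequality. If $|u_i|>1/4$, then
\[
\E|v'_i|-|u_i|\le2\P(u_iv'_i<0)\le2\bigl(4\rho_i(1-\rho_i)\bigr)^{k/2}\le8\rho_i(15/16)^{k/2-1}.
\]
This proves the claim. Hence $X_u\le\E X_w+\eps\kappa m(u)/2$, and
\[
X_u-\eps\kappa m(u)\le\E\bigl[X_w-\eps\kappa|U|/8\bigr].
\]
Some outcome of $(v,v')$ attains at least the expectation. Summing over the at most $|\cH|^{2k}$ possible pairs, we get
\[
\exp\max_u\bigl(X_u-\eps\kappa m(u)\bigr)\le\sum_{v,v'}e^{-\eps\kappa|U|/8}\,\exp\Bigl(\max_uX_{u|_U}\Bigr)\,\exp\bigl(X_{v'|_{U^c}}\bigr).
\]
For uniform $y$ the last two factors are independent. The first has mean $Z(\cH|_U)$, and the second has mean at most $1$ by \eqref{eq:mgf}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The function $F$ is positive, increasing and concave, so $F(t)\le(1+t/M)F(M)$. We first find, for each $M\ge1$, an estimator $\hat c_M$ with
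\begin{equation}\label{eq:scale}
\P_c\bigl(\ell(\hat c_M,c)\ge t\bigr)\le\exp\bigl(-\kappa t+C(1+t/M)F(M)\bigr).
\end{equation}
Set $\eps=C_1(AM^\alpha+L)/M$ for a large constant $C_1$. If $\eps>1$, then \eqref{eq:scale} is trivial for large $C$. Otherwise, Lemma~\ref{lem:Z} gives
\[
\log Z(\cH|_U)\le CA|U|^\alpha\le CAM^\alpha+CAM^{\alpha-1}|U|\le CAM^\alpha+\eps\kappa|U|/8.
\]
As $1/\eps\le M/L$, Lemma~\ref{lem:local} yields $\log Z_\eps\le CF(M)$. Let $\hat c_M$ be the rounding of the minimizer $g$ in Lemma~\ref{lem:dual}. By Lemma~\ref{lem:round}, $\ell(\hat c_M,c)\ge t$ implies $\ell(g,c)\ge t-CAt^\alpha$. Markov's inequality now gives \eqref{eq:scale}.

We choose $M$ from the data, in the spirit of Lepski's method \cite{Lepski}. Let $c_0\in\cH$ maximize the likelihood. Call $c'\in\cH$ a \emph{rival} if $\P_{c_0}(y)\le e^{\kappa\ell(c_0,c')}\P_{c'}(y)$. Let $M$ be the least of $1,2,4,\dots$ such that all rivals are within distance $M$ of $c_0$. Output $\hat c_M$ if $\ell(\hat c_M,c_0)\le2M$, and output $c_0$ otherwise.

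If $\ell(c,c')=r$, then under $\P_c$ the variable $\Lambda=\log(\P_{c'}(y)/\P_c(y))$ is distributed as $\beta(2\,\mathrm{Bin}(r,q)-r)$. Using \eqref{eq:constants}, fix $\kappa_2$ with $\kappa<\kappa_2<\beta(p-q)$. The Chernoff bound gives
\begin{equation}\label{eq:chernoff}
\P_c(\Lambda\ge\kappa r)\le e^{-\kappa_1r},\qquad \P_c(\Lambda\ge-\kappa_2r)\le e^{-r/C}.
\end{equation}
Here $\kappa_1$ is the binary relative entropy $\mathrm{KL}(a\Vert q)$ at $a=(1+\kappa/\beta)/2$, and
\[
\kappa_1=\mathrm{KL}(a\Vert\tfrac12)+\tfrac\kappa2+(a-\tfrac12)\beta=\mathrm{KL}(a\Vert\tfrac12)+\kappa>\kappa.
\]

We discard two events. The first is that $c$ is not a rival and $\ell(c,c_0)\ge\kappa t/\kappa_1$. By the first bound in \eqref{eq:chernoff}, it has probability at most $|\cH|e^{-\kappa t}$.

The second is that $M\ge Bt$, where $B$ is a large constant. In that case some rival $c'$ has $r'=\ell(c_0,c')>M/2$. Either $\ell(c,c_0)\ge(1-\kappa/\kappa_2)r'$, or else $\ell(c,c')\ge\kappa r'/\kappa_2$ and
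\[
\log\bigl(\P_{c'}(y)/\P_c(y)\bigr)\ge-\kappa r'\ge-\kappa_2\,\ell(c,c').
\]
So the second event in \eqref{eq:chernoff} occurs for some labeling, $c_0$ or $c'$, at distance at least $Bt/C$ from $c$. For large $B$, this too has probability at most $|\cH|e^{-\kappa t}$.

Suppose that $T\ge t$ and neither event occurs. Then
\[
t\le\ell(c,c_0)+2M\le\max\{M,\kappa t/\kappa_1\}+2M,
\]
so $t/B\le M<Bt$ if $B$ is large. Moreover, $\ell(\hat c_M,c)\ge t$. This is clear if $\hat c_M$ was output. If $c_0$ was output, then $\ell(c,c_0)\ge t$, so $c$ is a rival and $\ell(\hat c_M,c)>2M-M\ge\ell(c,c_0)\ge t$. Summing \eqref{eq:scale} over the $O(1)$ powers of two in $[t/B,Bt]$ completes the proof.
\end{proof}

\section{Corrupted intervals}\label{sec:intervals}

Now let $\cH$ consist of the intervals $(a,b]=\{a+1,\dots,b\}$, where $0\le a\le b\le n$. We identify an interval with the labeling that is $+1$ exactly on it. Alternating colorings show that $D(n)\le3$, so the overhead is $O(\log^3n)$ by Theorem~\ref{thm:upper}. The two theorems of this section show that in fact
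\[
\Delta(\cH)=\kappa^{-1}\log n+O(1).
\]

\subsection{An optimal estimator}

\begin{theorem}\label{thm:intervals}
There is an estimator such that, for every interval $c$ and every $t\ge0$,
\[
\P_c(T\ge t)\le Cn(4pq)^t.
\]
\end{theorem}

We construct a fractional estimate $g$ explicitly. On a generously chosen interval $I$, its partial sums follow those of $Ky$ as closely as a $1$-Lipschitz function can.

Let $z=Ky$, write $z(J)=\sum_{i\in J}z_i$, and put
\[
W(x)=z((0,x]),\qquad V(x)=W(x)+x,\qquad \omega(J)=z(J)+|J|.
\]
Let $I=(r,s]$ maximize $\omega$ over all intervals. By maximality, $\omega\ge0$ on initial and final segments of $I$, and $\omega\le0$ on the intervals $(j,r]$ and $(s,j]$. In particular,
\begin{equation}\label{eq:dip}
-\omega((j,j'])\le\min\{\omega((r,j]),\ \omega((j',s])\}\qquad\text{for }r\le j\le j'\le s.
\end{equation}
Let $h$ be the largest of the following numbers, where $J$ ranges over intervals:
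\[
z(J)-|J|\quad(J\subseteq I),\qquad -\omega(J)\quad(J\subseteq I),\qquad \omega(J)\quad(J\cap I=\emptyset).
\]
By \eqref{eq:dip} and maximality, $0\le h\le\omega(I)$. For integers $x\in[r,s]$, let
\[
\lambda^\pm(x)=\max_{r\le x'\le s}\bigl(\pm(W(x')-W(x))-|x'-x|\bigr)\in[0,h].
\]
The functions $W+\lambda^+$ and $W-\lambda^-$ are $1$-Lipschitz, and hence so is their average $\Phi_0$.

Put $\phi_r=W(r)+h/2$ and $\phi_s=W(s)-h/2$. Since $z(I)-|I|\le h\le\omega(I)$, we have $|\phi_s-\phi_r|\le s-r$. Let $\Phi(x)$ be the point nearest to $\Phi_0(x)$ in the nonempty range
\[
\bigl[\max\{\phi_r-(x-r),\,\phi_s-(s-x)\},\ \min\{\phi_r+(x-r),\,\phi_s+(s-x)\}\bigr].
\]
Then $\Phi$ is $1$-Lipschitz, $\Phi(r)=\phi_r$ and $\Phi(s)=\phi_s$. Define $g_i=\Phi(i)-\Phi(i-1)$ for $i\in I$, and $g_i=-1$ for $i\notin I$.

\begin{lemma}\label{lem:cases}
Let $c=(a,b]$ and $\Sigma=2\ell(g,c)+2z(c)$. For every $y$, at least one of the following holds.
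\begin{enumerate}
\item[(A)] $\Sigma\le\omega(c)+\omega(J)-2|c\cap J|$ for some interval $J$.
\item[(B)] $\Sigma\le\omega(c)-\omega(J)$ for some interval $J\subseteq c$.
\item[(C)] $r\le a<b\le s$ and $\Sigma\le\omega(I)+\frac12\bigl(\lambda^+(a)+\lambda^-(b)\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\sum_i(1+g_i)=\omega(I)-h$, so $2\ell(g,c)=\omega(I)-h-2\sum_{i\in c}g_i$. If $c\cap I=\emptyset$, then $\Sigma=\omega(I)-h+2\omega(c)\le\omega(I)+\omega(c)$, which is (A). Otherwise, write $c\cap I=(\bar a,\bar b]$ and $\Psi=\Phi-W$. Then
\[
\Sigma=\omega(I)-h+\Sigma_a+\Sigma_b,\qquad
\Sigma_a=2\Psi(\bar a)+2\omega((a,\bar a]),\quad
\Sigma_b=-2\Psi(\bar b)+2\omega((\bar b,b]).
\]
If $a<r$, then $\Sigma_a=h+2\omega((a,r])\le h+V(r)-V(a)$. If $a\ge r$, the definition of $\Phi$ gives
\[
\Sigma_a\le\max\{\lambda^+(a),\ h-2\omega((r,a]),\ 2\lambda^+(a)-h\}\le\max\{\lambda^+(a),\ h+V(r)-V(a)\}.
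\]
The right endpoint is symmetric. Thus
\begin{align*}
&\bigl(a\ge r\text{ and }\Sigma_a\le\lambda^+(a)\bigr)\quad\text{or}\quad \Sigma_a\le h+V(r)-V(a),\\
&\bigl(b\le s\text{ and }\Sigma_b\le\lambda^-(b)\bigr)\quad\text{or}\quad \Sigma_b\le h+V(b)-V(s).
\end{align*}
If the first alternative holds at both endpoints, we get (C), because $\lambda^\pm\le h$.

Suppose that the second holds at $a$ and the first at $b$. Let $b'$ attain the maximum in $\lambda^-(b)$. Then
\[
\Sigma\le V(s)-V(a)+\lambda^-(b)=\omega(c)+\omega((b',s])-2\max\{b-b',0\},
\]
which gives (A) with $J=(b',s]$. The other mixed case is symmetric.

If the second alternative holds at both endpoints, then $\Sigma\le\omega(c)+h$. Let $J=(j,j']$ attain $h$. There are three possibilities.
\begin{itemize}
\item If $h=z(J)-|J|=\omega(J)-2|J|$, we get (A).
\item Suppose $h=-\omega(J)$ with $J\subseteq I$. If $J\subseteq c$, we get (B). Otherwise one of $(r,j]$ and $(j',s]$ is disjoint from $c$, and \eqref{eq:dip} gives (A).
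\item Suppose $h=\omega(J)$ with $J\cap I=\emptyset$. If $J\cap c=\emptyset$, we get (A). Otherwise, assume by symmetry that $j'\le r$. Then $(j',r]\subseteq c$ and $h+\omega((j',r])=\omega((j,r])\le0$, which gives (B).\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intervals}]
Rounding $g$ adds at most $3$ to the loss. It therefore suffices to bound by $Cne^{-\kappa t}$ the probability that $\ell(g,c)\ge t$ and a given case of Lemma~\ref{lem:cases} holds. Put $\xi_i=e^{(\kappa-\beta c_iy_i)/2}$. This is the density of a fair sign with respect to the law of $y_i$, so the $\xi_i$ are independent with mean $1$.

In case (A), $e^{\kappa\ell(g,c)}\le\prod_{i\in c\triangle J}\xi_i$. For a fixed left endpoint of $J$, the sets $c\triangle J$ form at most three chains under inclusion, according to whether the right endpoint lies before, in, or after $c$. Along each chain the product is a martingale of mean $1$. Doob's maximal inequality bounds the probability by $3(n+1)e^{-\kappa t}$.

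In case (B) we may assume $N=|c|\ge1$, since $J=\emptyset$ is covered by (A). Here
\[
e^{\kappa\ell(g,c)}\le M_J:=\prod_{i\in c\setminus J}\xi_i\prod_{i\in J}e^{-\beta y_i}.
\]
Let $Q_J$ be the law with density $M_J$ relative to $\P_c$. It makes the labels fair on $c\setminus J$, and equal to $-1$ with probability $p$ on $J$. Under $Q_J$, $\log M_J$ is a sum of $N$ independent variables, each with one of two fixed nondegenerate two-point laws. For $|J|=k$, its mean is $\mu_k=N\kappa/2+k(\beta(p-q)-\kappa/2)$, and
\[
Q_J\bigl(\log M_J\in[x,x+1]\bigr)\le CN^{-1/2}\exp\bigl(-(x-\mu_k)^2/(CN)\bigr).
\]
To see this, split the sum into two halves. One half must deviate from its mean by at least $(|x-\mu_k|-1)/2$, which Hoeffding's inequality controls. Given that half, the other must fall in a prescribed unit interval, which has probability $O(N^{-1/2})$ by the bound on the largest binomial probability.

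By \eqref{eq:constants}, the $\mu_k$ form an arithmetic progression with a fixed positive difference. So the sum of the displayed bound over $k$ is $O(1)$, uniformly in $x$. There are at most $n$ intervals of each length, and therefore
\[
\sum_{J\subseteq c}\P_c(M_J\ge e^{\kappa t})\le\sum_{j\ge0}e^{-\kappa t-j}\sum_{J\subseteq c}Q_J\bigl(\log M_J-\kappa t\in[j,j+1]\bigr)\le Cne^{-\kappa t}.
\]

In case (C), there are $a',b'\in[r,s]$ such that
\[
e^{\kappa\ell(g,c)}\le e^{\kappa R/4}\prod_{i\in(r,s]}\xi_i,\qquad
R=W(a')-W(a)-|a'-a|+W(b)-W(b')-|b-b'|.
\]
Fix $a'$, $b'$ and $r\le\min\{a,a',b'\}$. As $s$ increases from $\max\{b,a',b'\}$, the upper bound is a martingale with mean $\E_0e^{\kappa R/4}$. Let $J_a$ be the interval between $a$ and $a'$, and $J_b$ the interval between $b$ and $b'$. A point in exactly one of them contributes a factor $e^{-\theta}$ to this mean. A point in both contributes $e^{-\kappa/2}\le e^{-2\theta}$ if its two signs in $R$ are opposite, and contributes $1$ otherwise. The latter can happen only when $a<a'$ and $b'<b$, and then $|J_a\triangle J_b|=|a'-b|+|b'-a|$. Hence
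\[
\E_0e^{\kappa R/4}\le e^{-\theta(|a'-a|+|b'-b|)}+e^{-\theta(|a'-b|+|b'-a|)},
\]
whose sum over $a'$ and $b'$ is $O(1)$. Doob's inequality and a union bound over $r,a',b'$ finish the proof.
\end{proof}

\subsection{Lower bounds}

The factor $n$ in Theorem~\ref{thm:intervals} cannot be reduced.

\begin{theorem}\label{thm:intlower}
For every estimator there are an interval $c$ and an integer $t\ge0$ such that $\P_c(T\ge t)\ge n(4pq)^t/C$.
\end{theorem}

\begin{proof}
We may assume $n\ge4$. Since $|\cH|\le n^2$, by \eqref{eq:Zlower} it suffices to show that $Z(\cH)\ge n^4/C$.

Split the points into four consecutive blocks of at least $\lfloor n/4\rfloor$ points each, and choose a cut $x_k$ in the $k$th block. The average $u$ of the intervals $(x_1,x_4]$ and $(x_2,x_3]$ takes the successive values $-1,0,1,0,-1$. The maximum of $e^{X_u}$ over the cuts is a product of four independent factors, one for each block.

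In a given block, the factor of $e^{X_u}$ with cut $x$ is, by \eqref{eq:mgf}, the density of a product law $Q_x$ with respect to the uniform law. The expected maximum over $x$ is
\[
\sum_y\max_xQ_x(y)\ \ge\ \sum_xQ_x\bigl(\{y:Q_x(y)>Q_{x'}(y)\text{ for all }x'\ne x\}\bigr).
\]
Under $Q_x$, as $x'$ moves away from $x$ in either direction, $\log(Q_{x'}(y)/Q_x(y))$ is a random walk with negative drift. The two walks are independent, and their step laws do not depend on $x$ or $n$. Each stays negative forever with positive probability. Every term on the right is therefore at least $1/C$, and each block contributes at least $n/C$.
\end{proof}

The estimate of Theorem~\ref{thm:intervals} need not be an interval, and this is unavoidable.

\begin{proposition}\label{prop:proper}
Let $n$ be a multiple of $3$ and $t=2n/3$. If an estimator always outputs an interval, then $\P_c(T\ge t)\ge(4pq)^{3t/4+C\sqrt t}$ for some interval $c$.
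\end{proposition}

\begin{proof}
The distances from $(x,x']$ to $(0,x]$, $(x',n]$ and $(0,n]$ sum to $2n$. So every output is at distance at least $t$ from some interval. By \eqref{eq:lik} and Jensen's inequality,
\[
\sum_c\P_c(T\ge t)\ge\sum_y\min_c\P_c(y)\ge\exp\bigl(-\tfrac12\kappa n-\tfrac12\beta\,\E_0\hn y\bigr).
\]
Doob's inequality for the partial sums of $y$ gives $\E_0\hn y=O(\sqrt n)$. The claim follows, since $n/2=3t/4$ and $|\cH|\le n^2$.
\end{proof}

\section{An application to learning under adversarial design}\label{sec:learning}

In the model of \cite{BKRR}, the learner receives an arbitrary set of $n$ points, labeled by a target concept and then corrupted by noise. We take the loss $T$ to be the number of these points on which the hypothesis differs from the target, and we allow hypotheses outside the concept class. Let $\cH$ be the set of labelings that the class induces on the design, and assume $|\cH|\ge2$.

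\subsection{General concept classes}

The union bound $\P(T\ge t)\le|\cH|(4pq)^{t/2}$ shows that ERM has loss at most $\frac2\kappa\log(|\cH|/\delta)$ with probability $1-\delta$. By \eqref{eq:twopoint}, applied to classes of two concepts, no proper learner can improve the coefficient $2/\kappa$ of $\log(1/\delta)$ in general, and no learner at all can go below $1/\kappa$. The latter value is always attainable.

\begin{corollary}\label{cor:finite}
For every class and design there is a learner such that, for every target and every $0<\delta<1$, with probability at least $1-\delta$,
\[
T\le\frac{\log(1/\delta)}{\log(1/(4pq))}+O\Bigl(\sqrt{\log(1/\delta)\log|\cH|}+\log|\cH|\Bigr).
\]
\end{corollary}

\begin{proof}
A random coloring gives $D(k)\le\sqrt{2k\log(2|\cH|)}$. Theorem~\ref{thm:local} with $\alpha=1/2$ then yields $\P_c(T\ge t)\le(4pq)^{t-C\sqrt{t\log|\cH|}}$ for $t\ge\log|\cH|$. Solving for $t$ gives the result.
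\end{proof}

The same tail bound shows that $\P_c(T\ge t)\le|\cH|^{C/\eps}(4pq)^{(1-\eps)t}$ for all $0<\eps<1$. Thus counting labelings is enough at every exponent below the optimal one.

\subsection{Learning half-spaces}

At the optimal exponent, counting is no longer enough. Fix $d\ge2$, let $\alpha=\frac12-\frac1{2d}$, and consider affine half-spaces in $\R^d$. Here $\cH=-\cH$ and $|\cH|\le(n+1)^{d+1}$.

\begin{theorem}\label{thm:halfspaces}
The largest overhead of half-spaces over all designs of $n$ points in $\R^d$ is $\Theta(n^\alpha)$. Moreover:
\begin{enumerate}
\item For every design with $n\ge2$ there is a learner such that, for every target and every $t\ge1$,
\[
\P(T\ge t)\le(4pq)^{\,t-Ct^\alpha-C\log n\,\log(2+t/\log n)}.
\]
\item For every sufficiently large $n$ there is a design on which every learner has a target and an integer $t\ge n^\alpha/C$ with
\[
\P(T\ge t)\ge(4pq)^{\,t-t^\alpha/C}.
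\]
\end{enumerate}
\end{theorem}

In the range of the second part, the logarithmic term of the first is $o(t^\alpha)$. So the order of the term $t^\alpha$ cannot be improved.

We use two published results. Matou\v{s}ek \cite{Matousek} proved that any $k$ points in $\R^d$ have a $\pm1$ coloring whose sum over every half-space is $O(k^\alpha)$ in absolute value. Alexander \cite[Theorem A]{Alexander} proved the following. Suppose that real masses $w_i$ with sum zero are placed on a finite set in $\R^d$ with minimum distance $\delta_1$ and diameter $\delta_2$. Then some open half-space has mass at least $C^{-1}(\delta_1/\delta_2)^{1/2}(\sum_iw_i^2)^{1/2}$ in absolute value.

\begin{proof}[Proof of Theorem~\ref{thm:halfspaces}]
Matou\v{s}ek's theorem gives $D(k)\le Ck^\alpha$. Theorem~\ref{thm:upper} then gives $\Delta(\cH)\le Cn^\alpha$. Theorem~\ref{thm:local} gives the first part, since $L\log(2+t/L)$ increases with $L$.

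For the lower bound, take any $n$ points of the grid $\{1,\dots,\lceil n^{1/d}\rceil\}^d$. Give them the masses $w_i$ of Lemma~\ref{lem:weights}, and give the origin mass $-\sum_iw_i$. The constant labelings belong to $\cH$, so every half-space has mass at most $2\hn w$ in absolute value. By Alexander's theorem,
\[
2\hn w\ge C^{-1}n^{-1/(2d)}\,\eta\sqrt n.
\]
Lemma~\ref{lem:weights} now yields $\Delta(\cH)\ge n^\alpha/C-O(\log n)$, which is of order $n^\alpha$.

By the definition of the overhead, every learner has a target $c$ and an integer $t$ with $\P_c(T\ge t)\ge(4pq)^{t-\Delta(\cH)}$. Necessarily $\Delta(\cH)\le t\le n$, and the second part follows.
\end{proof}

\subsection{Discussion}

Our estimators use the value of $p$, and we have not tracked the dependence of the constants on it. The estimator for intervals is explicit and runs in polynomial time. For general classes we make no claim of efficiency. The two sides of Theorem~\ref{thm:lower} differ by a power of $\log n$. Some such gap is needed in Theorem~\ref{thm:upper}, since intervals have bounded discrepancy and logarithmic overhead.

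The leading term of Corollary~\ref{cor:finite} is optimal in general even if $\delta$ is given in advance. Our lower bounds on the overhead, however, concern a learner that serves all $t$ at once, as ERM does.

\medskip
\noindent\textbf{Open problem:} Suppose that a learner for half-spaces is told the tolerance $t$. Can the term $t^{1/2-1/(2d)}$ in Theorem~\ref{thm:halfspaces} then be reduced, and if so, to what?

\end{document}
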